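# Heaviest spectral tails from low-dimensional latents: an isoperimetric inequality for rectified-power neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear neurons that read out a few latent variables can produce activity with a power-law covariance eigenspectrum. Solvable examples of this effect take the weights and latents to be isotropic, for convenience. Could another choice make the activity higher-dimensional? We study infinite populations with activation $[\max(0,x)]^p$ and $d$-dimensional pre-activations $x$, allowing arbitrary weight and latent distributions with finite moments of order $2p$. For the step function ($p=0$), we assume that one of the two has an angular density. With $\alpha=1+\frac{2p+1}{d-1}$, we prove that the rescaled eigenvalues $n^\alpha\lambda_n$ converge, and we compute the limit. We then prove the sharp inequality $\lim n^\alpha\lambda_n\le C_{p,d}\,\mathbb E|x|^{2p}$, with an explicit constant. For $d\ge3$, the only nontrivial cases of equality are the populations that become isotropic in direction after a linear change of latent coordinates, with opposite directions identified when $p$ is an integer. The proof reduces the problem to two inequalities of convex geometry. Finally, for $0\le p<1$, autonomous rank-$d$ recurrent networks with regular dynamics can produce such a population if and only if $d\neq3$.

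## 1 Introduction

Population activity in mouse visual cortex has a slowly decaying covariance eigenspectrum [1, 2]. Schmutz et al. [3] showed that such high-dimensional activity can come from low-dimensional dynamics, by separating the linear dimension of the neurons' inputs (pre-activations) from that of their outputs (post-activations). Their solvable recurrent neural network (RNN) has two latent variables, yet its post-activation eigenvalues decay only as $n^{-2}$. For $d$ latents and a rectified power $p$, they conjectured the exponent

$$\alpha:=1+\frac{2p+1}{d-1}=\frac{d+2p}{d-1}.\tag{1}$$

Their calculations rest on rotational symmetry: the latents are uniform on a sphere, and the weights are uniform on a ring or Gaussian. A real circuit need not have either property. Its latents may live on a fractal attractor, and its weights may be adapted to them. This leads to an extremal question. Given the pre-activation dimension, which weights and latents make the post-activation spectrum as heavy-tailed as possible?

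We answer in three steps. First, no choice gives a decay slower than $n^{-\alpha}$. Second, the coefficient of $n^{-\alpha}$ is an explicit integral over the neuron–state pairs that are exactly at threshold. Third, at a fixed scale of the pre-activations, isotropic populations maximize this coefficient, and for $d\ge3$ they are the only maximizers up to the symmetries of the problem. For the step function, the last two statements assume that the weights or the latents have an angular density. Thus the bias-free models of [3], chosen because they are tractable, are also extremal.

## 2 Populations with Arbitrary Weights and Latents

Fix an integer $d\ge2$ and a real $p\ge0$. Let $\phi(x)=[\max(0,x)]^p$, with $\phi=\mathbf 1_{[0,\infty)}$ if $p=0$. A *population* is a pair of independent random vectors $\mathbf u,\mathbf z\in\mathbb R^d\setminus\{0\}$ with finite moments of order $2p$. Here $\mathbf u$ is the weight vector of a random neuron and $\mathbf z$ is the latent state at a random time. Biases are covered by appending a constant coordinate to $\mathbf z$ (Sec. 4).

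The post-activation eigenspectrum $\lambda_1\ge\lambda_2\ge\dots$ is that of the random feature kernel

$$K(\mathbf z,\mathbf z')=\mathbb E_{\mathbf u}[\phi(\mathbf u\cdot\mathbf z)\phi(\mathbf u\cdot\mathbf z')]$$

under the law of $\mathbf z$. It describes the limit of many neurons and long recordings [3, Appendix D]. Subtracting mean rates is a rank-one perturbation and changes none of the limits below. We measure the scale of the pre-activations by

$$P:=\mathbb E|\mathbf u\cdot\mathbf z|^{2p},$$

with $P=1$ if $p=0$. For the ReLU, $P$ is the mean squared pre-activation. Both $P$ and $\lambda_n$ are invariant under changes of latent coordinates,

$$\mathbf z\mapsto \mathbf A\mathbf z,\qquad \mathbf u\mapsto \mathbf A^{-\mathrm T}\mathbf u,\qquad \mathbf A\in GL_d(\mathbb R).\tag{2}$$

Define the *angular measures* on $\mathbb S^{d-1}$ by

$$\mu(E)=\mathbb E\big[\|\mathbf z\|^{2p}\,\mathbf 1_E(\mathbf z/\|\mathbf z\|)\big],\qquad \nu(E)=\mathbb E\big[\|\mathbf u\|^{2p}\,\mathbf 1_E(\mathbf u/\|\mathbf u\|)\big].$$

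Since $\phi$ is homogeneous, $\lambda_n=s_n(T)^2$, where $s_n$ denotes singular values and $T:L^2(\mu)\to L^2(\nu)$ has kernel $\phi(u\cdot z)$.

Let $\sigma$ be the uniform probability measure on the sphere. We write $f$ and $g$ for the $\sigma$-densities of the absolutely continuous parts of $\mu$ and $\nu$. A bar denotes the even part, $\bar f(z)=\frac12(f(z)+f(-z))$.

### 2.1 No population has a smaller exponent

**Theorem 1.** *There is a constant $B_{p,d}$ such that every population satisfies $\lambda_n\le B_{p,d}\,P\,n^{-\alpha}$ for all $n\ge1$.*

The proof is in Appendices A and B. It needs no regularity, so the bound also holds for any finite set of neurons recorded at finitely many times.

### 2.2 Neurons at threshold determine the tail

Our remaining theorems use one assumption:

**(A)** Either $p>0$, or at least one of $\mu,\nu$ is absolutely continuous.

Let $\langle\cdot\rangle_\perp$ denote the average over uniformly random orthonormal pairs $(u,z)$. These are the pairs for which neuron $u$ is at threshold in state $z$. Set

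$$b:=\frac{2^{d/2-1}\,\Gamma(d/2)\,\Gamma(p+1)}{\pi}.$$

**Theorem 2.** *Under (A), the limit $L:=\lim_{n\to\infty} n^\alpha\lambda_n$ exists and equals*

$$L=b^2\left[\frac{\big\langle\gamma_1^{1/\alpha}+\gamma_2^{1/\alpha}\big\rangle_\perp}{(d-1)!}\right]^\alpha,\tag{3}$$

*where $\gamma_1,\gamma_2\ge0$ are determined by*

$$\gamma_1+\gamma_2=\bar f(z)\bar g(u),\qquad \gamma_1\gamma_2=\tfrac14\sin^2(\pi p)\,f(z)f(-z)g(u)g(-u).\tag{4}$$

The proof is in Appendix C. For $f=g=1$, the limit is

$$L_0:=b^2\left[\frac{|\sin(\pi p/2)|^{2/\alpha}+|\cos(\pi p/2)|^{2/\alpha}}{(d-1)!}\right]^\alpha.$$

If $p$ is an integer, or if $f$ and $g$ are even, Eq. (3) becomes $L=L_0\langle(\bar f\bar g)^{1/\alpha}\rangle_\perp^\alpha$. In all cases, the singular parts of $\mu$ and $\nu$ contribute nothing.

## 3 Round populations have the heaviest tail

Call a population *round* if some change of coordinates (2) makes both $\mu$ and $\nu$ multiples of $\sigma$. When $p$ is an integer, we require this only of their even parts. For example, nondegenerate centered Gaussian latents and weights form a round population exactly when the weight covariance is proportional to the inverse of the latent covariance.

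Define

$$m:=\int|u\cdot z|^{2p}\,\mathrm d\sigma(z)=\frac{\Gamma(d/2)\,\Gamma(p+1/2)}{\sqrt\pi\,\Gamma(p+d/2)},\qquad C_{p,d}:=\frac{L_0}{m}.$$

**Theorem 3.** *Under (A),*

$$\lim_{n\to\infty}n^\alpha\lambda_n\le C_{p,d}\,P.\tag{5}$$

*Round populations give equality. If $d\ge3$ and $P>0$, no other population does.*

If $\mathbf u$ or $\mathbf z$ has a symmetric law, then $P=2\sum_n\lambda_n$, so (5) is a constraint on the spectrum alone. The ring RNN of [3] is round and attains $C_{0,2}=1/\pi^2$. (Its even harmonics vanish, so its ranked correlation eigenvalues come in pairs $4/(\pi^2(2j-1)^2)$, and each neuron has variance $1/4$.)

With $r:=d/(d+2p)$ and $\|h\|_r:=(\int |h|^r\,\mathrm d\sigma)^{1/r}$, the proof is the chain

$$L\;\le\;L_0\big\langle(\bar f\bar g)^{1/\alpha}\big\rangle_\perp^\alpha\;\le\;L_0\|\bar f\|_r\|\bar g\|_r\;\le\;\frac{L_0}{m}\iint|u\cdot z|^{2p}f(z)g(u)\,\mathrm d\sigma\,\mathrm d\sigma\;\le\;C_{p,d}P,\tag{6}$$

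which we justify in Appendix D. To see why geometry enters, represent the latents by the star-shaped set with radial function $\rho=\bar f^{1/(d+2p)}$. By Eq. (1), $\bar f^{1/\alpha}=\rho^{d-1}$. The average of this function over $z\perp u$ is proportional to the volume of the section cut out by neuron $u$'s threshold hyperplane. A heavy tail therefore requires large central sections. Busemann's intersection inequality says that, at fixed volume, ellipsoids maximize the mean $d$-th power of these section volumes.

## 4 Consequences for Codes and Circuits

The proofs for this section are in Appendix E.

**Best weights for given latents.** Let $\mathcal Rh(u)$ be the mean of $h$ over $\mathbb S^{d-1}\cap u^\perp$ (the Funk transform), and let $N_h(u):=\int|u\cdot z|^{2p}h(z)\,\mathrm d\sigma(z)$.

**Corollary 1.** *Suppose that $\mu$ is absolutely continuous, and that $p$ is an integer or $f$ is even. Over all weight distributions, $L/P$ is maximized by the angular density*

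$$g\propto\left(\mathcal R[\bar f^{1/\alpha}]\big/N_f\right)^{\alpha/(\alpha-1)}.$$

For $d=2$ and $p=0$, this says that threshold angles should be distributed like latent angles, modulo $\pi$. The rule is a population analogue of Laughlin's histogram equalization [4], and it gives equality in (5) for every latent density. For $d\ge3$, no choice of weights gives equality unless $\bar f(z)=\|\mathbf Az\|^{-d-2p}$ for some invertible $\mathbf A$.

**With biases, the optimal latents are heavy-tailed.** Consider pre-activations $\mathbf w\cdot\mathbf y+c$, with latents $\mathbf y\in\mathbb R^D$ and neuron-specific $(\mathbf w,c)$, as in the decoder of [3]. This is the case $\mathbf z=(\mathbf y,1)$, $\mathbf u=(\mathbf w,c)$, $d=D+1$.

**Corollary 2.** *Let $p$ be an integer and $D\ge2$. Some law of $(\mathbf w,c)$, with (A) and $P>0$, gives equality in (5) if and only if $\mathbf y$ has a multivariate Student distribution with $2p+1$ degrees of freedom. That is, its density is proportional to $(1+\|\mathbf M(\mathbf y-\mathbf y_0)\|^2)^{-(D+2p+1)/2}$ for some $\mathbf y_0$ and invertible $\mathbf M$.*

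**Autonomous networks reach the bound, except in rank three.** In the large-network limit, the latents of a rank-$d$ RNN obey [3, 5]

$$\dot{\boldsymbol\kappa}=-\boldsymbol\kappa+\mathbf F(\boldsymbol\kappa),\qquad \mathbf F(\boldsymbol\kappa)=\mathbb E[\mathbf v\,\phi(\mathbf u\cdot\boldsymbol\kappa)],\tag{7}$$

where $(\mathbf u,\mathbf v)$ are the connectivity vectors of a random neuron. Call a network and a trajectory *regular* if:

- $\mathbf F$ is $C^1$ away from the origin;
- the trajectory stays in a compact subset of $\mathbb R^d\setminus\{0\}$;
- its time-averaged occupation measures converge weakly.

We take the limiting measure as the law of $\mathbf z$.

**Proposition 1.** *Let $0\le p<1$ and $d\ge2$. There is a regular network and trajectory producing a round population if and only if $d\ne3$.*

## 5 Summary of Technical Contributions and Previous Works

**Eigenvalue decay.** Under rotational symmetry, the spectrum can be computed with spherical harmonics [6, 7]. Orders of decay are also known for related kernels on general domains [8], for the ReLU on a ball [9], and, for integer powers, in terms of the fill and separation distances of the weights [10]. Yang and Li [11] give an upper bound for the ReLU with Gaussian weights and arbitrary inputs with a second moment. Theorem 1 allows both distributions to be arbitrary and the power to be real. Its starting point is Haussler's packing lemma [12]. Matoušek [13] and Siegel [14] used packing in a closely related way to approximate zonoids and integer-power networks.

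**Leading coefficients.** Weyl laws for weighted integral operators go back to Widom [15] and to Birman and Solomyak [16] (see also [17]). We use the Birman–Solomyak formula, and their strategy of reaching rough measures through a uniform estimate. Treating the Funk transform as a Fourier integral operator is classical [18]. Basri et al. [19] analyzed the effect of a nonuniform input density on the neural tangent kernel, with explicit results on the circle. To our knowledge, Eq. (3) is new, as is the negligibility of two simultaneously singular measures for $p>0$.

**Extremal populations.** The geometric inequalities in (6) are due to Busemann [20], Christ [21], Lutwak and Zhang [22], and Adamczak et al. [23]. Rubin [24] reviews the link between the first two. Our main contribution is to show that these inequalities control a covariance spectrum, which gives Theorem 3. We know of no earlier treatment of this extremal problem.

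## 6 Discussion

**What the spectrum says about latent dimension.** Schmutz et al. point out that the eigenspectrum does not determine the pre-activation dimension. Theorem 1 shows that, for a known power $p$, it does bound that dimension from below. If $\lambda_n\asymp n^{-a}$, any model with $D$ latents and biases must have $D\ge(2p+1)/(a-1)$. By Lemma 1 below, $D\ge1/(a-1)$ holds even if each neuron has its own nondecreasing, right-continuous activation with values in $[0,1]$. If the exponents $1.14$ and $1.04$ reported for spontaneous activity and natural images [2, 1] persisted indefinitely, the latter bound would require at least 8 and 25 latents.

**Limitations.** The sharp results concern the limit $n\to\infty$. They do not restrict how much variance a small model can explain in a finite recording, so they do not conflict with the fits in [3].

When $\mu$ is singular, Theorem 2 gives $L=0$ without identifying the true decay rate. In particular, we do not settle Conjecture 1 of [3] for nonzero bias.

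Assumption (A) cannot simply be removed from Theorem 2. In the ring model, apply a singular homeomorphism of the circle that commutes with $z\mapsto-z$ to all latent and threshold angles. The activity is unchanged, but now $f=g=0$. We do not know whether (5) holds for $p=0$ and $d\ge3$ without (A). We have also not classified the equality cases for $d=2$.

# Appendix

Throughout, $k:=d-1$ and $\beta:=\frac12+\frac1{2k}\le1$, so that $\alpha/2=\beta+p/k$. The constant $C$ depends only on $p$ and $d$ and may change between lines. Indices of singular values are rounded up.

We use Ky Fan's inequality, $s_{i+j-1}(S+S')\le s_i(S)+s_j(S')$. Let $\overline\Delta(S)$ and $\underline\Delta(S)$ be the upper and lower limits of $n^{\alpha/2}s_n(S)$. Optimizing the ratio $i/j$ gives, for either choice of $\Delta$,

$$|\Delta(S)^\theta-\Delta(S')^\theta|\le\overline\Delta(S-S')^\theta,\qquad\theta:=\frac1{1+\alpha/2}.\tag{8}$$

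## A Activations of bounded variation

**Lemma 1.** *Let $(X,\mu)$ and $(Y,\nu)$ be measure spaces of mass at most 1, and let $w:X\to\mathbb R^k$ and $a:Y\to\mathbb R^k$ be measurable. Let $h_y(t)=\tau_y((-\infty,t])$ for a measurable family of signed measures $\tau_y$ of total variation at most 1. Then the operator with kernel $h_y(a(y)\cdot w(x))$ satisfies $s_n\le Cn^{-\beta}$.*

*Proof.* Give $Y\times\mathbb R$ the measure $\pi(\mathrm dy,\mathrm dt)=\nu(\mathrm dy)|\tau_y|(\mathrm dt)$, which has mass at most 1. The sets

$$H_w=\{(y,t):t\le a(y)\cdot w\},\qquad w\in\mathbb R^k,$$

form a class of VC dimension at most $k$, because $k+1$ affine functions on $\mathbb R^k$ cannot realize all sign patterns.

Haussler's lemma [12, Corollary 1] states that, in such a class, a family whose pairwise symmetric differences have measure at least $\varepsilon\in(0,1]$ has at most $C\varepsilon^{-k}$ members. Take a maximal such family. Every $w$ then has a representative $w'$ with $\pi(H_w\triangle H_{w'})\le\varepsilon$. Increments of $h_y$ are at most 1 in absolute value, so

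$$\int|h_y(a(y)\cdot w)-h_y(a(y)\cdot w')|^2\,\mathrm d\nu(y)\le\pi(H_w\triangle H_{w'})\le\varepsilon.$$

Replacing $w(x)$ by its representative gives an operator of rank at most $C\varepsilon^{-k}$, with squared Hilbert–Schmidt error at most $\varepsilon$. Hence $s_{C\varepsilon^{-k}+n}^2\le\varepsilon/n$. Choose $\varepsilon=n^{-1/k}$, and use $s_1\le1$ for small indices. □

## B The universal bound and singular measures

**Lemma 2.** *Let $\mu,\nu$ be finite measures on $\mathbb S^{d-1}$, with masses $|\mu|$ and $|\nu|$.*

*(i) For all $n$, $s_n(T)\le C(|\mu||\nu|)^{1/2}n^{-\alpha/2}$.*

*(ii) If $\mu$ is singular, and either $p>0$ or $\nu$ is absolutely continuous, then $\overline\Delta(T)=0$.*

*Proof.* Normalize the masses to be at most 1. Split the sphere into $2d$ pieces according to the position and sign of the coordinate of $z$ with the largest absolute value. By Ky Fan's inequality, it suffices to treat one piece. After a signed permutation of coordinates, this piece consists of points $z=(w,1)/\|(w,1)\|$ with $w\in[-1,1]^k$. Write $u=(a,c)$. Dropping the factor $\|(w,1)\|^{-p}\le1$ can only increase singular values, so we work with the kernel $\phi(a\cdot w+c)$.

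For $R\ge1$, partition $\mathbb R^k$ into cubes of side $1/R$. Let $w_Q$ be the center of the cube containing $w$, and let $M(R)\le CR^k$ be the number of cubes of positive mass. If $\mu$ is carried by a compact Lebesgue-null set, then $M(R)=o(R^k)$.

**Splitting the activation ($p>0$).** Choose a real Schwartz function $\chi$ whose Fourier transform is supported in $[-1,1]$ and equals 1 near 0. Set $\psi=\phi*\chi$ and $\eta=\phi-\psi$.

The Fourier transform of $\eta$ is smooth, and it is homogeneous of degree $-p-1$ outside $[-1,1]$. Thus $\eta$ and all its derivatives decay rapidly at $\pm\infty$. On bounded intervals, $\eta$ is a continuous monotone function minus a smooth one. So $\eta$ has bounded variation.

The function $\psi$ is entire, and all its derivatives vanish at $-\infty$. Put $j_0=\lfloor p\rfloor+1$. Then $\psi^{(j_0+1)}(t)=O(|t|^{p-j_0-1})$ at infinity, so this derivative is integrable. Bernstein's inequality gives $\|\psi^{(j+1)}\|_{L^1}\le\|\psi^{(j_0+1)}\|_{L^1}$ for $j\ge j_0$. The functions $\psi^{(j)}$, $j\ge j_0$, therefore have uniformly bounded variation.

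With $\zeta=R(w-w_Q)\in[-\frac12,\frac12]^k$, homogeneity and Taylor expansion give

$$R^p\phi(a\cdot w+c)=\eta\big(R(a\cdot w+c)\big)+\sum_{j\ge0}\frac{(a\cdot \zeta)^j}{j!}\,\psi^{(j)}\big(R(a\cdot w_Q+c)\big).\tag{9}$$

**Bounding the terms ($p>0$).** By Lemma 1, the first term of (9) has $s_n\le Cn^{-\beta}$, uniformly in $R$. Let $S_j$ be the operator given by the $j$-th term of the series. The sum of the terms with $j<j_0$ is a polynomial in $w$ of bounded degree on each cube, so it has rank at most $CM(R)$.

For $j\ge j_0$, expand $(a\cdot \zeta)^j$ into $k^j$ monomials. Each is a function of $u$ times a function of $w$, and both factors are bounded by 1. Applying Lemma 1 to each monomial at index $\lceil n/k^j\rceil$, and adding with Ky Fan's inequality, gives

$$s_n(S_j)\le C\,\frac{k^{2j}}{j!}\,n^{-\beta}.$$

In particular, the series converges in operator norm. Put $n_j=\lceil2^{-j}n\rceil$. Since $j_0\ge1$, we have $\sum_{j\ge j_0}(n_j-1)\le n-1$, and therefore

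$$s_n\Big(\sum_{j\ge j_0}S_j\Big)\le\sum_{j\ge j_0}s_{n_j}(S_j)\le Cn^{-\beta}\sum_j\frac{(2k^2)^j}{j!}\le Cn^{-\beta}.$$

Altogether,

$$s_{CM(R)+2n}(T)\le CR^{-p}n^{-\beta}.\tag{10}$$

**Proof of (i).** For $p>0$, take $R=n^{1/k}$ in (10), and use $s_1\le C$ for small indices. For $p=0$, apply Lemma 1 directly.

**Proof of (ii).** By inner regularity, all but an arbitrarily small part of the mass of $\mu$ lies on a compact null set. By (i) and (8), we may assume that all of it does. Take $R=tn^{1/k}$ with $t\ge1$ fixed, so that $M(R)=o(n)$. If $p>0$, then (10) gives $\overline\Delta(T)\le Ct^{-p}$. Let $t\to\infty$.

If $p=0$, we may likewise discard a small part of $\nu$ and assume $\nu\le g_{\max}\sigma$ for some finite $g_{\max}$. The $\sigma$-measure of the neurons that separate two vectors is their angle divided by $\pi$. Replacing $w$ by $w_Q$ therefore gives an operator of rank at most $M(R)$, with squared Hilbert–Schmidt error at most $Cg_{\max}/R$. Hence $s_{M(R)+n}^2\le Cg_{\max}/(Rn)$, and $\overline\Delta(T)^2\le Cg_{\max}/t$. Again let $t\to\infty$. □

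*Proof of Theorem 1.* For $p=0$, this is Lemma 2(i). For $p>0$, it suffices to find coordinates in which $|\mu||\nu|\le CP$.

Let $V$ be the span of the support of $\mathbf u$. Projecting $\mathbf z$ onto $V$ changes no pre-activation, so assume $\mathbf z\in V$. States projected to 0 carry no $\mu$-mass. On $V$, the function $Q(y)=(\mathbb E|\mathbf u\cdot y|^{2p})^{1/(2p)}$ is continuous, even, 1-homogeneous and positive away from 0. It satisfies $Q(y_0+\dots+y_d)\le C\max_iQ(y_i)$.

By Carathéodory's theorem, the convex hull of $\{Q\le1\}$ lies in $\{Q\le C\}$. By John's theorem, a change of coordinates (2) then makes $C^{-1}\|y\|\le Q(y)\le C\|y\|$ on $V$. For an orthonormal basis $(e_i)$ of $V$,

$$|\nu|=\mathbb E\|\mathbf u\|^{2p}\le C\sum_iQ(e_i)^{2p}\le C,\qquad|\mu|=\mathbb E\|\mathbf z\|^{2p}\le C\,\mathbb E\,Q(\mathbf z)^{2p}=CP.\qquad\square$$

## C Derivation of the tail coefficient, Eq. (3)

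**Uniform measures.** Let $T_0$ be the operator for $\mu=\nu=\sigma$. By the Funk–Hecke formula, it acts on spherical harmonics of degree $\ell$ by the classical multiplier

$$t_\ell=\frac{\Gamma(d/2)\,\Gamma(p+1)}{2^{p+1}\,\Gamma\big(\frac{p-\ell}2+1\big)\,\Gamma\big(\frac{p+\ell+d}2\big)}.\tag{11}$$

For $p>\ell$, this follows from Rodrigues' formula and $\ell$ integrations by parts. It extends to $p\ge0$ by analyticity. The reflection formula and Stirling's formula give

$$t_\ell=b\,\sin\!\big(\tfrac{\pi(\ell-p)}2\big)\,\ell^{-p-d/2}\,\big(1+O(1/\ell)\big).\tag{12}$$

The harmonics of each parity and of degree at most $\ell$ span a space of dimension $\sim\ell^k/k!$. Hence, as $\lambda\to0$,

$$\#\{n:\lambda_n>\lambda\}\sim\frac{|\sin(\pi p/2)|^{2/\alpha}+|\cos(\pi p/2)|^{2/\alpha}}{k!}\Big(\frac{b^2}{\lambda}\Big)^{1/\alpha}.$$

This is equivalent to $n^\alpha\lambda_n\to L_0$, which is Eq. (3) for $f=g=1$.

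**Smooth densities.** Let $f=F^2$ and $g=G^2$, with $F,G$ smooth and nonnegative. Then $T$ has the same nonzero singular values as $GT_0F$ on $L^2(\sigma)$. We use two standard results.

- *Egorov's theorem* [25]. Let $\Lambda$ be a self-adjoint classical pseudodifferential operator on a closed Riemannian manifold, with principal symbol $\|\xi\|$. Conjugation by $e^{it\Lambda}$ preserves classical pseudodifferential operators and transports their principal symbols by the time-$t$ unit-speed geodesic flow.
- *The Birman–Solomyak formula* ([16]; [17, Eq. (1.7)]). Let $S$ be a classical pseudodifferential operator of order $-e<0$ on a Hermitian bundle over a closed $k$-manifold, with principal symbol $s$. Then $\lim n^{e/k}s_n(S)=[c_k\int\operatorname{tr}|s|^{k/e}]^{e/k}$. The integral is over the cosphere bundle with its Liouville measure, and $c_k$ depends only on $k$.

Let $\Lambda$ multiply harmonics of degree $\ell$ by $\ell$. It equals $\sqrt{-\nabla^2+(d-2)^2/4}-(d-2)/2$, so Egorov's theorem applies to it. Let $\Pi_\pm$ be the projections onto even and odd functions, and put

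$$W=e^{i\pi\Lambda/2},\qquad B=b(1+\Lambda)^{-p-d/2},\qquad J=-\sin(\tfrac{\pi p}2)\,\Pi_+-i\cos(\tfrac{\pi p}2)\,\Pi_-.$$

On degree $\ell$, $WJ$ acts as $\sin(\pi(\ell-p)/2)$. By (12), $T_0-WBJ$ has multipliers $O(\ell^{-p-d/2-1})$, so $\overline\Delta(T_0-WBJ)=0$. Since $W$ is unitary, (8) lets us replace $GT_0F$ by

$$S=(W^{-1}GW)\,B\,J\,F.$$

A quarter of a great circle carries the base point of $(z,\xi)$ to $u=\pm\xi/\|\xi\|$, where the sign is fixed and irrelevant. Thus $W^{-1}GW$ has principal symbol $G(u)$, and $u\perp z$.

The operator $J$ couples antipodal points. We therefore regard a function $h$ on the sphere as the section $(h(z),h(-z))$ of a rank-two bundle over the projective space $\mathbb{RP}^k$. Pseudodifferential operators on the sphere become pseudodifferential operators on this bundle with diagonal symbols, because their kernels are smooth near antipodal pairs. The projections become the bundle maps $\Pi_\pm=\frac12\left(\begin{smallmatrix}1&\pm1\\\pm1&1\end{smallmatrix}\right)$. A covector on $\mathbb{RP}^k$ lifts to $(z,\xi)$ and $(-z,-\xi)$, so $S$ has principal symbol

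$$b\|\xi\|^{-p-d/2}\begin{pmatrix}G(u)&0\\0&G(-u)\end{pmatrix}J\begin{pmatrix}F(z)&0\\0&F(-z)\end{pmatrix}.$$

All entries of $J$ have modulus $\frac12$, and $|\det J|=\frac12|\sin\pi p|$. The product of the three matrices therefore has squared Frobenius norm $\bar f(z)\bar g(u)$ and squared absolute determinant $\frac14\sin^2(\pi p)f(z)f(-z)g(u)g(-u)$. Its squared singular values are the numbers $\gamma_1,\gamma_2$ of Eq. (4).

The Liouville measure corresponds to the uniform measure on orthonormal pairs, and $k/(p+d/2)=2/\alpha$. The Birman–Solomyak formula now gives Eq. (3) up to a factor independent of $f$ and $g$. The uniform case shows that this factor is 1.

**Integrable densities.** By Lemma 2(i), for all real $F,G\in L^2(\sigma)$,

$$\overline\Delta(GT_0F)\le C\|F\|_2\|G\|_2.$$

Choose smooth nonnegative $F_j\to\sqrt f$ and $G_j\to\sqrt g$ in $L^2$. Along a subsequence, they converge almost everywhere and are dominated by a single even function $H\in L^2$. By bilinearity and (8), $\overline\Delta(G_jT_0F_j)=\underline\Delta(G_jT_0F_j)$ converges to both $\overline\Delta(T)$ and $\underline\Delta(T)$.

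The integrands in (3) converge almost everywhere, because both marginals of $\langle\cdot\rangle_\perp$ are $\sigma$. They are bounded by $2(H(z)H(u))^{2/\alpha}$. This bound is integrable by inequality (13) below, since $H^2\in L^1\subset L^r$. Dominated convergence gives (3).

**General measures.** The Lebesgue decompositions of $\mu$ and $\nu$ split $T$ into at most four blocks. Under (A), every block involving a singular part has $\overline\Delta=0$, by Lemma 2(ii) applied to the block or its transpose. By (8), only the absolutely continuous block contributes. This proves Theorem 2. □

## D Proof of the isoperimetric inequality

We use the following two results.

**(I)** *For even $h\ge0$ in $L^{d/k}(\sigma)$, $\|\mathcal Rh\|_d\le\|h\|_{d/k}$. If $d\ge3$ and $h\ne0$, equality holds only when $h(z)=\|\mathbf Az\|^{-k}$ almost everywhere, for some invertible $\mathbf A$.*

This is the functional form of Busemann's inequality [20]. Under central projection it is Christ's sharp $L^{d/k}\to L^d$ inequality for the Radon transform on $\mathbb R^k$ [21]. The extremizers there are the multiples of $(1+\|\varphi(w)\|^2)^{-k/2}$, with $\varphi$ invertible and affine. See [24, Theorem 2.3, Corollary 3.2 and Eq. (3.19)]. For $d=2$, the inequality is an identity.

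**(II)** *For $q>0$ and a star body $\mathcal K\subset\mathbb R^d$, the quantity*

$$\int\Big(\frac1{|\mathcal K|}\int_{\mathcal K}|u\cdot y|^q\,\mathrm dy\Big)^{-d/q}\mathrm d\sigma(u)$$

*is at most its value for the centered ball of the same volume.*

This is due to Lutwak and Zhang [22] for $q\ge1$, and to Adamczak et al. [23, Theorem 2.1] for $0<q<1$.

**First inequality in (6).** Since $f(z)f(-z)\le\bar f(z)^2$, and likewise for $g$, Eq. (4) gives

$$\gamma_1\gamma_2\le(\gamma_1+\gamma_2)^2\sin^2(\tfrac{\pi p}2)\cos^2(\tfrac{\pi p}2).$$

Both $x(1-x)$ and $x^{1/\alpha}+(1-x)^{1/\alpha}$ increase strictly on $[0,\frac12]$. Therefore

$$\gamma_1^{1/\alpha}+\gamma_2^{1/\alpha}\le\big(|\sin\tfrac{\pi p}2|^{2/\alpha}+|\cos\tfrac{\pi p}2|^{2/\alpha}\big)(\bar f\bar g)^{1/\alpha}.$$

For integer $p$, this is an equality. For noninteger $p$, at pairs where $\bar f\bar g>0$, equality holds exactly when $f(z)=f(-z)$ and $g(u)=g(-u)$.

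**Second inequality.** By Hölder's inequality, (I), and the identity $d/(k\alpha)=r$,

$$\big\langle(\bar f\bar g)^{1/\alpha}\big\rangle_\perp=\int\bar g^{1/\alpha}\,\mathcal R[\bar f^{1/\alpha}]\,\mathrm d\sigma\le\|\bar g^{1/\alpha}\|_{d/k}\,\|\mathcal R[\bar f^{1/\alpha}]\|_d\le\big(\|\bar f\|_r\|\bar g\|_r\big)^{1/\alpha}.\tag{13}$$

**Third inequality.** For $p=0$, it is an identity. Otherwise put $q=2p$, and let $h$ be positive and continuous with $\|h\|_r=1$. The star body $\mathcal K$ with radial function $h^{1/(d+q)}$ has the volume of the unit ball. In polar coordinates,

$$\frac1{|\mathcal K|}\int_{\mathcal K}|u\cdot y|^q\,\mathrm dy=\frac d{d+q}N_h(u).$$

So (II) gives $\int N_h^{-d/q}\,\mathrm d\sigma\le m^{-d/q}$. Since $r/(1-r)=d/q$, Hölder's inequality yields

$$\int\bar g^{\,r}\,\mathrm d\sigma\le\Big(\int\bar gN_h\,\mathrm d\sigma\Big)^r\Big(\int N_h^{-d/q}\,\mathrm d\sigma\Big)^{1-r}\le\Big(\frac1m\int\bar gN_h\,\mathrm d\sigma\Big)^r.$$

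By homogeneity, $m\|h\|_r\|\bar g\|_r\le\int\bar gN_h\,\mathrm d\sigma$ for all positive continuous $h$. Both sides are continuous in $h\in L^1$, so we may take $h=\bar f$. The bars can then be dropped on the right, because $|u\cdot z|$ is even in each variable.

**Fourth inequality.** We have $P=\iint|u\cdot z|^{2p}\,\mathrm d\mu\,\mathrm d\nu$, and removing singular parts can only decrease this integral. This proves (5).

**Equality cases.** For a round population, use (2) to make $\bar f$ and $\bar g$ constant, and $f,g$ constant if $p$ is not an integer. All four steps are then equalities.

Conversely, suppose that $d\ge3$ and $L=C_{p,d}P>0$. Then $f,g\ne0$, so $N_f$ and $N_g$ are positive everywhere. Equality in the fourth step forces both singular parts to vanish. Equality in (I) gives $\bar f(z)=\|\mathbf Az\|^{-d-2p}$ for some invertible $\mathbf A$.

For every even continuous function $H$ on $\mathbb R^d\setminus\{0\}$ that is homogeneous of degree $2p$, the substitution $z\mapsto\mathbf Az/\|\mathbf Az\|$ gives

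$$\int H(\mathbf Az)\,\|\mathbf Az\|^{-d-2p}\,\mathrm d\sigma(z)=|\det\mathbf A|^{-1}\int H\,\mathrm d\sigma.\tag{14}$$

The left side is $\mathbb E\,H(\mathbf A\mathbf z)$. Hence the change of coordinates (2) makes $\bar f$ constant.

This change preserves $L$ and $P$, so every step of (6) is still an equality. Equality in Hölder's inequality in (13) now makes $\bar g$ constant. If $p$ is not an integer, equality in the first step makes $f$ and $g$ even. The population is round, which proves Theorem 3. □

## E Proofs for Section 4

*Proof of Corollary 1.* Put $H=\mathcal R[\bar f^{1/\alpha}]$ and $\alpha'=\alpha/(\alpha-1)$. By the first step of (6) and Hölder's inequality,

$$\frac L{L_0}\le\Big(\int\bar g^{1/\alpha}H\,\mathrm d\sigma\Big)^\alpha\le\Big(\int\bar gN_f\,\mathrm d\sigma\Big)\,\|HN_f^{-1/\alpha}\|_{\alpha'}^\alpha\le P\,\|HN_f^{-1/\alpha}\|_{\alpha'}^\alpha.$$

All three steps are equalities when $\nu$ has the even density $g\propto(H/N_f)^{\alpha'}$. This function is integrable, because $H\in L^d$, $\alpha'\le d$, and $N_f$ is continuous and positive. □

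*Proof of Corollary 2.* By Theorem 3 and (14), equality requires $\mu$ to be absolutely continuous with $\bar f(z)=\|\mathbf Az\|^{-d-2p}$. This condition is also sufficient: take $\mathbf u=\mathbf A^{\mathrm T}\boldsymbol\xi$ with $\boldsymbol\xi$ standard Gaussian.

Here $\mu$ is carried by the open upper hemisphere, on which $f=2\bar f$ and $\mathrm d\sigma\propto\|(\mathbf y,1)\|^{-d}\,\mathrm d\mathbf y$. The condition therefore says that $\mathbf y$ has density proportional to $\|\mathbf A(\mathbf y,1)\|^{-d-2p}$. Completing the square gives the stated form. □

*Proof of Proposition 1.* Write $\boldsymbol\kappa=\varrho\,\omega$ with $\|\omega\|=1$, and let $\mathbf X$ be the tangential part of $\mathbf F$ on the unit sphere. Since $\mathbf F$ is homogeneous of degree $p$, Eq. (7) becomes

$$\dot\varrho=-\varrho+\varrho^p\,\omega\cdot\mathbf F(\omega),\qquad\dot\omega=\varrho^{p-1}\mathbf X(\omega).$$

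**Rank $d\ne3$.** Anosov [26] proved that every compact connected smooth manifold of dimension at least 3 carries a smooth flow that preserves a prescribed smooth positive measure and is ergodic for it. For $d\ge4$ and $0<p<1$, let $\mathbf X$ generate such a flow on $(\mathbb S^{d-1},\sigma)$. For $d\ge4$ and $p=0$, take such a flow on $\mathbb{RP}^{d-1}$ with its uniform measure, and lift it to an odd field $\mathbf X$ on the sphere. For $d=2$, let $\mathbf X$ be the unit rotation field.

By (11), $t_\ell\ne0$ for every $\ell$ when $0<p<1$, and for every odd $\ell$ when $p=0$. By (12), the reciprocals of these multipliers grow polynomially. So there is a smooth $\mathbf V:\mathbb S^{d-1}\to\mathbb R^d$ with $T_0\mathbf V(\omega)=\omega+\mathbf X(\omega)$.

Take $\mathbf u\sim\sigma$ and $\mathbf v=\mathbf V(\mathbf u)$. Then $\dot\varrho=-\varrho+\varrho^p$, so the unit sphere is invariant and attracting, and the flow on it is that of $\mathbf X$. By Birkhoff's theorem, almost every trajectory on the sphere has a limiting occupation measure. This measure is $\sigma$ if $p>0$, and it has even part $\sigma$ if $p=0$. The population is round. For $d=2$ and $p=0$, the construction returns the ring RNN of [3].

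**Rank $d=3$.** Along a regular trajectory, $\omega$ follows a time-changed forward orbit of a $C^1$ field on $\mathbb S^2$. The measure $\mu$ is supported on the limit set $\Omega$ of that orbit.

If $\Omega$ had an interior point, the orbit would meet $\Omega$ and so be recurrent. By Poincaré–Bendixson theory, a recurrent orbit on $\mathbb S^2$ is an equilibrium or a periodic orbit. Its limit set then has no interior, a contradiction.

Thus $\Omega\cup(-\Omega)$ is closed and nowhere dense. In a round population, the even part of $\mu$ has full support, so this population is not round. □
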